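# The Optimal Transport Cost of Compressed Sensing in Multi-Hop Grid Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stable recovery of a $K$-sparse signal from $N$ sensors takes on the order of $K\log(N/K)$ measurements, but a multi-hop network pays for transmissions, not measurements. In this paper we ask whether the logarithm must also be paid in transport. We consider a $\sqrt N\times\sqrt N$ grid whose nodes forward linear combinations of what they hold, and we require the delivered measurements to be a restricted isometry with a fixed constant. For every orthonormal basis, $O(N\sqrt K)$ transmissions suffice, whereas hybrid compressed sensing uses order $N\sqrt{K\log(N/K)}$. Our bound is optimal in the worst case over bases. If the scheme must be drawn without knowledge of the basis, the optimal order is $N\sqrt{K+\log N}$. The main tool is a theorem on cluster-based measurements: for a known basis and clusters of at most $n\ge K$ sensors, $O(K\log(en/K))$ measurements per cluster suffice, however large the network is. Our gathering scheme has independent Gaussian coefficients when $K\ge\log N$. For smaller $K$, the existence of suitable coefficients follows from the Lovász local lemma.

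## I. INTRODUCTION

A sensor network spends much of its energy relaying data to a fusion center (FC). Compressed sensing (CS) limits what has to arrive there. If the signal is $K$-sparse in an orthonormal basis, then $M=O(K\log(eN/K))$ linear measurements with the restricted isometry property (RIP) allow stable recovery by $\ell_1$ minimization [2], [3]. However, aggregating $M$ dense measurements over the whole network takes about $NM$ transmissions [4].

Lee and Ortega [1] proposed to form each measurement within one of $N_c$ spatial clusters. They introduced the maximum energy overlap $\beta$ between a cluster and a basis function, and gave the measurement count $O(K\beta N_c\log^2N)$ for bases with suitably small entries. Each measurement visits its whole cluster, so this count amounts to order $K\beta N\log^2N$ transmissions inside the clusters alone. They then traded $\beta$ against distance with a greedy algorithm. This leaves open how low the transport cost can actually go.

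The best bound we know of for an arbitrary basis comes from hybrid CS [5], [6]. There, raw samples are forwarded until $M$ of them have accumulated, and $M$ dense measurements are aggregated from then on. On a grid this costs order $N\sqrt M$, that is, $N\sqrt{K\log(N/K)}$. The hierarchical scheme of [7] lets the number of measurements depend on the cluster size. It decodes at the cluster heads, however, so it needs the signal to be sparse on each cluster, which fails for a general basis.

To do better, a region of only $O(K)$ sensors must already compress its data, although its samples may involve all $N$ basis functions. Existing RIP bounds for block diagonal matrices do not allow this. The bound of Eftekhari et al. [8] contains a factor $\log^2N$. Chun and Adcock [9] require, per cluster, either order $K\log(2N/K)$ measurements or order $K\beta\log^2(2K)\log(2N)\log(2M)$. In all of these, each cluster pays for the size of the whole network.

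We make two main contributions. First, we show that this dependence can be removed. For every basis and every partition into clusters of at most $n\ge K$ sensors, some choice of $O(K\log(en/K))$ measurements per cluster has the RIP. This is the order that an isolated cluster would need.

Second, we apply this result at a sequence of scales and determine the optimal order of the transport cost on the grid. It is $N\sqrt K$ for the worst known basis, and $N\sqrt{K+\log N}$ for schemes that do not know the basis. Thus prior knowledge of the basis changes the worst-case order only when $K\ll\log N$.

Several of our tools come from earlier work. As in [8], [9], we use the chaos bound of Krahmer, Mendelson and Rauhut [10]. We apply the local lemma with Harvey's stratification of entries by size [11], and the lemma was used for local dimension reduction in [12]. Composing restricted isometries is standard (see, e.g., [13]), and grid trees that suit aggregation at all scales at once were studied in [14].

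Section II formulates the problem and Section III states the results. Section IV gives the gathering algorithm and Section V the lower bounds. The Appendix proves the two results on clusters.

## II. PROBLEM FORMULATION

The signal $\mathbf x\in\mathbb R^N$ has one sample per sensor, and the FC is located at one of the sensors. We write $\mathbf x=\Psi\mathbf a$ with $\Psi$ orthogonal. No bound on the entries of $\Psi$ is assumed. In the *grid network*, the sensors form a $\sqrt N\times\sqrt N$ array with links between horizontal and vertical neighbors, and the FC may be at any position.

### A. Linear Gathering Schemes

*Definition 2.1:* A *scheme* is a finite sequence of transmissions. In each one, a node sends one real number to a neighbor. That number is a fixed linear combination of the node's own sample and the numbers it has received. Finally the FC forms a linear function $\mathbf y=\Phi\mathbf x$ of what it holds. The *transport cost* is the number of transmissions. The scheme has the $(K,\delta)$-*RIP in* $\Psi$ if
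$$(1-\delta)\|\mathbf a\|^2\le\|\Phi\Psi\mathbf a\|^2\le(1+\delta)\|\mathbf a\|^2\quad\text{for all $K$-sparse }\mathbf a .$$

The $(2K,\delta)$-RIP with $\delta<\sqrt2-1$ gives stable $\ell_1$ recovery of all $K$-sparse signals [2]. As in [1], the cost counts numbers times hops, and links are error free. The model includes the schemes of [1], [4]–[6]. It allows a node to use one received number in several outgoing ones, as hybrid CS does.

A *blind scheme* is a probability distribution on schemes such that, for each orthogonal $\Psi$, the $(K,\delta)$-RIP in $\Psi$ holds with probability at least $1/2$. Its cost is the largest cost among the schemes it uses. The decoder still knows $\Psi$.

### B. Energy Overlap

Let $V_i$ consist of the rows of $\Psi$ that belong to cluster $i$. The energy overlap of cluster $i$ with basis function $j$ is
$$w_{ij}=\|V_i\mathbf e_j\|^2 .$$
The parameter of [1] is $\beta=\max_{i,j}w_{ij}$. We use the row and column sums of $(w_{ij})$ instead. A basis function has one unit of energy, and a cluster of $n$ sensors receives only $n$ units from all basis functions together. Since we will compress data that have already been compressed, we state this in a form that does not need orthogonality.

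*Definition 2.2:* Let $n\ge K$. Matrices $V_1,\dots,V_{N_c}$, each with $N$ columns, form a $(K,n)$-*system* if $\|V_i\|_F^2\le n$ for every $i$, and $\sum_i\|V_i\mathbf a\|^2\le\|\mathbf a\|^2$ for every $K$-sparse $\mathbf a$.

Every subfamily of a system is a system, and every system satisfies
$$\sum_iw_{ij}\le1,\qquad\sum_jw_{ij}\le n.\tag1$$

## III. THEORETICAL RESULT

### A. Definitions and Assumptions

Logarithms are natural unless a base is shown. The constants $c,C$ and those implied by $\lesssim$ are absolute, and $C_\delta$ depends only on $\delta$. Their values may change from line to line.

Let $\mathcal S$ be the set of $K$-sparse vectors of norm at most one. For a symmetric matrix $X$, let $X[T]$ be its principal submatrix on the index set $T$, and put
$$\|X\|_{(K)}=\max_{|T|\le K}\|X[T]\|=\sup_{\mathbf a\in\mathcal S}|\mathbf a^TX\mathbf a| .$$

Suppose cluster $i$ is measured by a matrix $A_i$ with $m$ rows. The resulting distortion is
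$$E=\sum_iV_i^T(A_i^TA_i-I)V_i .$$
We call $(A_i)$ $\delta$-*accurate* if $\|E\|_{(K)}\le\delta$ and $\|A_iV_i\|_F^2\le2\|V_i\|_F^2$ for all $i$. When the $V_i$ partition the rows of $\Psi$, the first condition is exactly the $(K,\delta)$-RIP of the block diagonal matrix with blocks $A_i$. The blocks are called *Gaussian* if all their entries are independent $\mathcal N(0,1/m)$ variables.

### B. Main Result

We first show that, for Gaussian blocks, the size of the network enters only additively.

*Proposition 3.1:* Consider a $(K,n)$-system, and let $0<\delta<1$ and $0<\eta\le1/2$. If
$$m\ge C\delta^{-2}\left(K\log\frac{en}K+\log\frac{N_c}\eta\right),$$
then Gaussian blocks are $\delta$-accurate with probability at least $1-\eta$.

The additive term disappears when the blocks may depend on the basis.

**Theorem 3.2:** For every $(K,n)$-system and $0<\delta<1$, there exist $\delta$-accurate blocks with $m$ rows whenever
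$$m\ge C\delta^{-2}K\log\frac{en}{\delta K}.$$

Neither $N$ nor $N_c$ appears in this bound. For $\Psi=I$ the clusters do not interact and the theorem is classical. The point is that it holds when basis functions overlap arbitrarily many clusters. For fixed $\delta\le1/2$ and $2\le K\le n/2$, the bound has the right order already for one cluster [3, Ch. 10]. The proofs are in Appendices A and B.

These two results determine the transport cost.

**Theorem 3.3:** Consider the grid network with $N$ larger than an absolute constant. Let $1\le K\le N$ and $0<\delta\le1/2$.

1. For every orthogonal $\Psi$, some scheme has the $(K,\delta)$-RIP in $\Psi$ and costs at most $C_\delta N\sqrt K$. It routes along a shortest-path tree, and no link carries more than $C_\delta K\log(eN/K)$ numbers.
2. For $\Psi=I$, every scheme with the $(K,\delta)$-RIP costs at least $cN\sqrt K$.
3. Some blind scheme costs at most $C_\delta N\sqrt{K+\log N}$ and succeeds, for each $\Psi$, with probability at least $1-1/N$. Every blind scheme costs at least $cN\sqrt{K+\log N}$.

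In part 1 the FC has at most four links, so it receives only $O(K\log(eN/K))$ measurements. The saving in transport therefore does not increase the order of the number of measurements. Proposition 5.1 extends part 2 to compactly supported wavelets. It also shows that no rerouting of a dense Gaussian measurement matrix can remove the logarithm from hybrid CS.

## IV. HIERARCHICAL CLUSTERING ALGORITHM

### A. Algorithm Details

Fix any routing tree rooted at the FC. For a node $v$ other than the FC, let $n_v$ be the number of sensors in its subtree. Put
$$t_h=K\,2^{2^h},\qquad h=0,1,\dots,$$
and let $H$ be the least index with $t_H\ge N$. The *level* of $v$ is the least $h$ with $n_v\le t_h$. Levels do not decrease toward the FC.

For $h\ge1$, a *level-$h$ cluster* is the subtree of a level-$h$ node whose parent is the FC or has a higher level. Clusters of the same level are disjoint. For $1\le h\le H$, set
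$$\delta_h=\frac\delta{12}\left(h^{-3/2}+(H+1-h)^{-3/2}\right),\qquad m_h=\left\lceil C_\delta K2^h\min(h,H+1-h)^3\right\rceil .$$

---

**Algorithm 1** Compression at doubly exponential scales

Start with the list of samples, each attached to its own sensor.

**for** $h=1$ to $H$, and for each level-$h$ cluster $i$ **do**

- Multiply the entries attached to the nodes of the cluster by a matrix $A_i$ with $m_h$ rows.
- Replace those entries by the $m_h$ results, attached to the root of the cluster.

**end for**

Output the list.

---

The network computes this list in a single pass toward the FC. A level-0 node forwards the $n_v$ raw samples of its subtree. A node of level $h\ge1$ holds its own sample and the numbers sent by its children of lower level. These are entries of the list just before stage $h$. The node multiplies them by the corresponding columns of $A_i$, adds the vectors received from its level-$h$ children, and sends the resulting $m_h$ numbers to its parent. By linearity, the root of each cluster sends exactly the output of that cluster, and the FC ends up with the final list.

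**Theorem 4.1:** Let $1\le K\le N$ and $0<\delta\le1/2$. For every routing tree and every orthogonal $\Psi$, the matrices in Algorithm 1 can be chosen so that the scheme has the $(K,\delta)$-RIP in $\Psi$. If $K\ge\log N$, Gaussian matrices succeed with probability at least $1-1/N$.

A node $v$ sends $n_v$ numbers if $n_v\le2K$. Otherwise it sends at most
$$C_\delta K\min\left\{\lambda_v\log^3(2\lambda_v),\ \log\frac{eN}K\right\},\qquad\lambda_v=\log_2\frac{n_v}K.\tag2$$

*Proof:* Let $W_h\mathbf x$ be the list after stage $h$, so that $W_0=I$. We choose the blocks stage by stage so that they are $\delta_h$-accurate for the following system. At stage $h$, let $V_i$ consist of the rows of $W_{h-1}\Psi/\sqrt2$ attached to the $i$th level-$h$ cluster. Accuracy then gives
$$\left|\,\|W_h\Psi\mathbf a\|^2-\|W_{h-1}\Psi\mathbf a\|^2\right|\le2\delta_h\qquad(\mathbf a\in\mathcal S).\tag3$$
Since $\sum_h2\delta_h\le\delta$, summing (3) proves the RIP.

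We check by induction that $(V_i)$ is a $(K,2^ht_h)$-system. By (3) for the earlier stages, $\|W_{h-1}\Psi\mathbf a\|^2\le2\|\mathbf a\|^2$ for $K$-sparse $\mathbf a$. Next, a cluster of lower level either lies inside a given level-$h$ cluster or is disjoint from it. Each earlier stage therefore at most doubles the squared Frobenius norm of the rows attached to that level-$h$ cluster. This quantity is initially at most $t_h$, because the rows of $\Psi$ have unit norm.

With $n=2^ht_h$ we have $\log(en/(\delta_hK))\le C_\delta2^h$. Also $\delta_h^{-2}\le144\,\delta^{-2}\min(h,H+1-h)^3$. Hence $m_h$ meets the requirement of Theorem 3.2.

If $K\ge\log N$, we use Proposition 3.1 instead, conditionally on the earlier stages, with $\eta=2^{-h}/N$. This is allowed because $\log(N_c/\eta)\le2K+h$. The total failure probability is at most $1/N$.

Finally, a node of level $h\ge1$ has $2^h<2\lambda_v$, which gives the first bound in (2). The second follows from $2^h(H+1-h)^3\lesssim2^H$ and $2^H<2\log_2(N/K)$. □

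### B. Choice of the Routing Tree

On the grid we need a tree in which few nodes have large subtrees.

*Lemma 4.2:* The grid has a shortest-path tree rooted at the FC such that, for every $t\ge1$, at most $6N/\sqrt t$ nodes have $n_v>t$.

*Proof:* Place the FC at the origin. Let $\nu(z)$ be the exponent of the largest power of two dividing $z$, with $\nu(0)=\infty$. The parent of $(z_1,z_2)\ne(0,0)$ is obtained by moving $z_2$ one step toward zero if $\nu(z_1)\ge\nu(z_2)$, and by moving $z_1$ one step toward zero otherwise. The coordinate that moves is nonzero, so this defines a shortest-path tree.

The quantity $\kappa=\max(\nu(z_1),\nu(z_2))$ never decreases along a path to the FC. Suppose $\kappa$ is finite at $v$. Then no path from a descendant to $v$ meets a coordinate divisible by $2^{\kappa+1}$. Thus the subtree of $v$ lies in a square of side $2^{\kappa+1}$, and $n_v\le4^{\kappa+1}$.

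We may assume $t\le N$. Let $k\ge0$ be the least integer with $4^{k+1}>t$. A node with $n_v>t$ has a coordinate divisible by $2^k$. The number of such nodes is at most $2\sqrt N(\sqrt N/2^k+1)\le6N/\sqrt t$. □

*Proof of the upper bounds in Theorem 3.3:* Run Algorithm 1 on this tree. The level-0 nodes send at most
$$\sum_{t=0}^{2K-1}\#\{v:n_v>t\}\le N+12N\sqrt{2K}$$
numbers in total. The other nodes send at most
$$\sum_{h\ge1}\frac{6Nm_h}{\sqrt{t_{h-1}}}\le C_\delta N\sqrt K\sum_{h\ge1}h^3\,2^h\,2^{-2^{h-2}}\le C_\delta N\sqrt K .$$
Together with (2), this proves part 1. For part 3, use Gaussian matrices with $K$ replaced by $\max(K,\lceil\log N\rceil)$. The distribution of the resulting scheme does not depend on $\Psi$. □

## V. LOWER BOUNDS

Let $Q$ be a set of sensors. Let $\mathrm{out}(Q)$ be the number of transmissions from $Q$ to its complement, and let $\Phi|_Q$ consist of the columns of $\Phi$ indexed by $Q$. If $Q$ does not contain the FC, then
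$$\operatorname{rank}\Phi|_Q\le\mathrm{out}(Q).\tag4$$
Indeed, suppose $\mathbf x$ is supported on $Q$ and all numbers leaving $Q$ are zero. By induction on time, every number sent by a node outside $Q$ is zero, so $\Phi\mathbf x=0$.

### A. Known Basis

*Proposition 5.1:* Suppose at least $\alpha N$ columns of $\Psi$ are each supported in some $r\times r$ square of the grid, and $4(r-1)^2\le K\le\alpha N/8$. If $\Phi\Psi\mathbf a\ne0$ for every nonzero $K$-sparse $\mathbf a$, then the cost is at least $\alpha N\sqrt K/16$.

*Proof:* Put $s=\lfloor\sqrt K\rfloor$. Let $Q$ range over all integer translates of an $s\times s$ square, intersected with the grid. Let $k_Q$ be the number of columns of $\Psi$ supported in $Q$. Since $k_Q\le s^2\le K$, the matrix $\Phi$ is injective on their span. By (4), $\mathrm{out}(Q)\ge k_Q$ unless $Q$ contains the FC.

Each of the $\alpha N$ localized columns lies in at least $(s-r+1)^2\ge s^2/4$ translates. Exactly $s^2$ translates contain the FC, and each transmission leaves exactly $s$ translates. Therefore
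$$s\cdot\text{cost}\ge\frac{\alpha Ns^2}4-s^4\ge\frac{\alpha Ns^2}8 .$$
The claim follows from $s\ge\sqrt K/2$. □

Taking $\alpha=r=1$ proves part 2 of Theorem 3.3. For $K>N/8$, we apply the proposition with sparsity $\lfloor N/8\rfloor$.

The proposition also covers two-dimensional Haar and Daubechies bases of any depth, through their finest-scale functions. There $r$ is the filter length, and $\alpha\ge1/2$ for large $N$.

It has two further consequences, in combination with known facts.

- Any $M$ columns of a dense Gaussian matrix with $M\le N/8$ rows are almost surely independent. Every scheme that delivers such a matrix therefore costs at least $N\sqrt M/16$. So Theorem 3.3 improves on every implementation of dense Gaussian CS by a factor of order $\sqrt{\log(N/K)}$.
- Let $\Psi=I$, $K\ge2$ and $n_v>2K$, and consider any scheme with the $(K,1/2)$-RIP that uses only the links of a given tree. Then (4) and the lower bound on the rows of an RIP matrix [3, Ch. 10] force $v$ to send at least $cK\lambda_v$ numbers. So (2) is optimal on each link up to the factor $\log^3(2\lambda_v)$.

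### B. Unknown Basis

A blind scheme must sometimes succeed for $\Psi=I$, so it costs at least $cN\sqrt K$. The next result completes the proof of Theorem 3.3.

*Proposition 5.2:* For large $N$, every blind scheme on the grid with $\delta\le1/2$ costs at least $cN\sqrt{\log N}$, even for $K=1$.

*Proof:* Put $s=\lfloor\frac12\sqrt{\log N}\rfloor$ and $n=s^2$. Tile the plane with $s\times s$ squares, using a uniformly random shift. Call a tile *inner* if it lies in the grid and avoids the FC. For large $N$ there are at least $N/(2n)$ inner tiles. Let $\Psi$ be an independent uniformly random orthogonal matrix on each inner tile, and the identity elsewhere.

Fix a scheme of cost at most $Ns/64$. A transmission leaves its tile with probability $1/s$. By Markov's inequality, $\sum_Q\mathrm{out}(Q)\le N/8$ with probability at least $7/8$, where the sum is over tiles. In that case, by (4), at least $N/(4n)$ inner tiles satisfy $\operatorname{rank}\Phi|_Q\le n/2$.

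Fix such a shift and such a tile. If $\|\Phi|_Q\|_F^2>3n/2$, some basis function of the tile has $\|\Phi\psi\|^2>3/2$, and the RIP fails. Otherwise, write the first basis function of the tile as $\psi=\mathbf g/\|\mathbf g\|$ with $\mathbf g$ standard Gaussian. Use right singular coordinates of $\Phi|_Q$, with the last $\lceil n/2\rceil$ directions in its kernel.

With probability at least $6^{-n}$, the first $\lfloor n/2\rfloor$ coordinates of $\mathbf g$ have modulus at most $1/4$ and the others have modulus at least $1$. Then
$$\|\Phi\psi\|^2\le\frac{3n/32}{n/2}<\frac12,$$
and the RIP again fails.

The tiles are independent and $6^{-n}\ge N^{-1/2}$. So the scheme succeeds with probability at most $1/8+\exp(-\sqrt N/(4n))$, which is below $1/4$ for large $N$. By averaging, any distribution on such schemes succeeds with probability below $1/4$ for some fixed $\Psi$. □

## VI. CONCLUSION

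The energy overlaps of an orthonormal basis have bounded row and column sums, and this alone lets each cluster compress at the rate set by its own size. On the grid, the worst-case transport cost of a restricted isometry with fixed constant is consequently of order $N\sqrt K$, or $N\sqrt{K+\log N}$ for blind schemes.

Particular bases may admit cheaper schemes, and we have not modeled quantization or link noise. We also leave two questions open. One is whether the factor $\log^3(2\lambda_v)$ in (2), which does not affect the order of the grid cost, can be removed on all trees. The other is whether the blocks for $K<\log N$ can be found efficiently.

## APPENDIX

### A. Proof of Proposition 3.1

Write $\mathcal N(S,t)$ for the covering number of $S$ at radius $t$, and let $\boldsymbol\xi$ denote a standard Gaussian vector. We use Sudakov's inequality [15, Ch. 7],
$$t\sqrt{\log\mathcal N(S,t)}\lesssim\mathbb E\sup_{\mathbf z\in S}\langle\boldsymbol\xi,\mathbf z\rangle ,$$
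and the following form of [10, Thm. 3.1 and (2.1)].

*Theorem A.1* [10]: Let $\mathcal B$ be a bounded set of matrices. Put $d=\sup_{\mathcal B}\|B\|$, $d_F=\sup_{\mathcal B}\|B\|_F$ and $\gamma=\int_0^d\sqrt{\log\mathcal N(\mathcal B,t)}\,dt$, with coverings in the operator norm. For $u>0$, with probability at least $1-2e^{-u}$,
$$\sup_{B\in\mathcal B}\left|\|B\boldsymbol\xi\|^2-\|B\|_F^2\right|\lesssim g(g+d_F),\qquad g=\gamma+d(1+\sqrt u).$$

The first step is a covering bound that does not involve the number of columns.

*Lemma A.2:* Suppose $\|U\mathbf a\|\le\|\mathbf a\|$ for $K$-sparse $\mathbf a$, and $\|U\|_F^2\le rK$ with $r\ge1$. Then for $0<t\le1$,
$$\log\mathcal N(U\mathcal S,t)\lesssim K\log(er/t).$$

*Proof:* Call column $j$ *large* if $\sigma_j=\|U\mathbf e_j\|>t$, and *small* otherwise. Split each $\mathbf a\in\mathcal S$ accordingly. We cover the image of each part at radius $t/2$.

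There are at most $rK/t^2$ large columns, so the large part has at most $(er/t^2)^K$ possible supports. On each support $U$ is a contraction, and $(5/t)^K$ points suffice.

For the small part, put $\zeta_j=\langle\boldsymbol\xi,U\mathbf e_j\rangle\sim\mathcal N(0,\sigma_j^2)$. For $\theta\ge0$ and $0<\sigma_j\le t$,
$$\mathbb E(\zeta_j^2-\theta)_+\le\mathbb E\,\zeta_j^2e^{(\zeta_j^2-\theta)/(4\sigma_j^2)}\le3\sigma_j^2e^{-\theta/(4t^2)} .$$
The supremum of $\langle\boldsymbol\xi,U\mathbf a\rangle^2$ over small parts is the sum of the $K$ largest $\zeta_j^2$ among the small columns. Take $\theta=4t^2\log(r/t^2)$. The expectation of this sum is at most
$$K\theta+3rKe^{-\theta/(4t^2)}\lesssim Kt^2\log(er/t).$$
Sudakov's inequality completes the proof. □

Now put $D=K\log(en/K)+\log(N_c/\eta)$ and $\rho=\sqrt{D/m}\le1$. For an integer $s\ge0$ and a set $I$ of $k$ clusters, $1\le k\le2^{s+1}$, define
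$$\mathcal S_{I,s}=\{\mathbf a\in\mathcal S:\|V_i\mathbf a\|^2\le2^{-s}\text{ for all }i\in I\},$$
$$Z_{I,s}=\sup_{\mathbf a\in\mathcal S_{I,s}}\left|\sum_{i\in I}\left(\|A_iV_i\mathbf a\|^2-\|V_i\mathbf a\|^2\right)\right| .$$

Let $\boldsymbol\xi$ list the entries of $\sqrt mA_i$ for $i\in I$. Then $\sum_{i\in I}\|A_iV_i\mathbf a\|^2=\|B_{\mathbf a}\boldsymbol\xi\|^2$, where $B_{\mathbf a}$ is block diagonal and contains each row $(V_i\mathbf a)^T/\sqrt m$ exactly $m$ times. For $\mathcal B=\{B_{\mathbf a}:\mathbf a\in\mathcal S_{I,s}\}$ we have
$$d_F^2\le k2^{-s},\qquad d^2\le2^{-s}/m,\qquad\|B_{\mathbf a}-B_{\mathbf a'}\|\le\|U(\mathbf a-\mathbf a')\|/\sqrt m,$$
where $U$ stacks the $V_i$ with $i\in I$. Lemma A.2 with $r=2^{s+1}n/K$ gives
$$\gamma\lesssim\frac1{\sqrt m}\int_0^{2^{-s/2}}\sqrt{K\log\frac{e2^{s+1}n}{Kt}}\,dt\lesssim\rho\,2^{-s/2}\sqrt{s+1}.$$

Apply Theorem A.1 with $u=k\log(4N_c/\eta)+s+2$. Since $u\lesssim(k+s+1)D$, we get $g\lesssim\rho2^{-s/2}\sqrt{k+s+1}$, and hence
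$$Z_{I,s}\lesssim\rho\,2^{-s}(|I|+s+1).\tag5$$
By a union bound, (5) holds for all $(I,s)$ except with probability
$$\sum_{s\ge0}2e^{-s-2}\sum_{k\ge1}(\eta/4)^k\le\eta/2 .$$

Given $\mathbf a\in\mathcal S$, let $I_s=\{i:2^{-s-1}<\|V_i\mathbf a\|^2\le2^{-s}\}$. Then $\sum_s2^{-s}|I_s|\le2$. In particular $|I_s|\le2^{s+1}$, and $\mathbf a\in\mathcal S_{I_s,s}$. Summing (5) over the nonempty $I_s$ gives $|\mathbf a^TE\mathbf a|\lesssim\rho$. This is at most $\delta$ when the constant in the hypothesis is large enough.

Finally, for $V_i\ne0$, the ratio $\|A_iV_i\|_F^2/\|V_i\|_F^2$ is a convex combination of variables distributed as $\chi_m^2/m$. Jensen's inequality and the Chernoff bound give
$$\Pr\left[\|A_iV_i\|_F^2>2\|V_i\|_F^2\right]\le(2/e)^{m/2}\le e^{-m/7}.\tag6$$
Since $N_ce^{-m/7}\le\eta/2$, the proposition follows. □

### B. Proof of Theorem 3.2

We draw Gaussian blocks and show that they are accurate with positive probability. The difficulty is that every entry of $E$ may depend on every block. We split $E$ into a matrix supported on a graph of bounded degree and a remainder with small entries. The next lemma reduces the first matrix to small neighborhoods.

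*Lemma B.1:* Let $X$ be symmetric, with off-diagonal entries supported on the edges of a graph. Let $p\ge\log(eK)$ be an integer, and let $T_j$ be the ball of radius $p$ around $j$. Then
$$\|X\|_{(K)}\le2\max_j\|X[T_j]\|_{(K)} .$$

*Proof:* Let $|T|\le K$ and $j\in T$. A walk of length $p$ from $j$ stays in $T_j$, so $X[T]^p\mathbf e_j=X[T\cap T_j]^p\mathbf e_j$, after padding with zeros. Hence
$$\|X[T]\|^{2p}\le\operatorname{tr}X[T]^{2p}=\sum_{j\in T}\|X[T]^p\mathbf e_j\|^2\le K\max_j\|X[T_j]\|_{(K)}^{2p}.$$
It remains to note that $K^{1/(2p)}\le2$. □

*Lemma B.2:* Consider finitely many events, each event $\mathcal E$ being determined by a nonempty set $I(\mathcal E)$ of independent blocks. Suppose $0<q\le1/2$ and, for every block $i$,
$$\sum_{\mathcal E:\,i\in I(\mathcal E)}\Pr[\mathcal E]\,e^{2q|I(\mathcal E)|}\le q.\tag7$$
Then with positive probability none of the events occurs.

*Proof:* Let $x_{\mathcal E}=\Pr[\mathcal E]e^{2q|I(\mathcal E)|}\le1/2$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the product of $1-x_{\mathcal F}$ over the events $\mathcal F$ sharing a block with $\mathcal E$ is at least $e^{-2q|I(\mathcal E)|}$. Thus $\Pr[\mathcal E]\le x_{\mathcal E}\prod_{\mathcal F}(1-x_{\mathcal F})$, which is the hypothesis of the general local lemma [16, Lemma 5.1.1]. □

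**Parameters.** Let $C_0$ be a large absolute constant, fixed before the constant $C$ of the theorem. Put
$$\varepsilon=\frac\delta{C_0n},\quad\ell_0=\left\lceil4\log_2\frac1\varepsilon\right\rceil,\quad\tau=2^{-\ell_0},\quad p=\lceil\log(eK)\rceil,\quad\Lambda=\tau^{-5p-3}.$$
Then $\tau\le\varepsilon^4$ and $K\le n\le\tau^{-1/4}$. Moreover,
$$\log\Lambda\lesssim\ell_0^2,\qquad\log\Lambda\lesssim K\log\frac{en}{\delta K}.\tag8$$
The first implied constant does not depend on $C_0$. The second bound uses $\log^2(eK)\lesssim K$.

**Splitting the distortion.** Write $E_{jk}=\sum_iY_{ijk}$, where
$$Y_{ijk}=\langle A_iV_i\mathbf e_j,A_iV_i\mathbf e_k\rangle-\langle V_i\mathbf e_j,V_i\mathbf e_k\rangle .$$
Put $b_{ijk}=\sqrt{w_{ij}w_{ik}}$. By (1) and the Cauchy–Schwarz inequality, $\sum_ib_{ijk}\le1$. For fixed $j,k$, the $Y_{ijk}$ are independent and centered, with subexponential norms $\lesssim b_{ijk}$. Bernstein's inequality [15, Ch. 2] gives, for any set $I$ of clusters,
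$$\Pr\left[\Big|\sum_{i\in I}Y_{ijk}\Big|>t\right]\le2\exp\left(-c\min\left\{\frac{t^2}{\sum_{i\in I}b_{ijk}^2},\frac t{\max_{i\in I}b_{ijk}}\right\}\right).\tag9$$
Define the symmetric matrix $\hat E$ by
$$\hat E_{jk}=\sum_{i:\,b_{ijk}>\tau}Y_{ijk}.$$
We now describe three kinds of bad events.

**Small overlaps.** This step follows the stratification of [11]. For $\ell\ge\ell_0$, let
$$I=I_\ell(j,k)=\{i:2^{-\ell-1}<b_{ijk}\le2^{-\ell}\},$$
so that $|I|\le2^{\ell+1}$. For each nonempty $I_\ell(j,k)$, the bad event is
$$\Big|\sum_{i\in I}Y_{ijk}\Big|>\varepsilon|I|2^{-\ell}+2^{-\ell/4}.$$
By (9), its probability is at most $2\exp(-c\varepsilon^2|I|-c2^{\ell/2})$.

If $i\in I_\ell(j,k)$, then both $w_{ij}$ and $w_{ik}$ exceed $4^{-\ell-1}$. By (1), each block therefore takes part in at most $(4^{\ell+1}n)^2$ events with index $\ell$.

If none of these events occurs, every entry of $E-\hat E$ has modulus at most $2\varepsilon+7\tau^{1/4}\le9\varepsilon$. Consequently
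$$\|E-\hat E\|_{(K)}\le9K\varepsilon\le\delta/2.\tag{10}$$

**Large overlaps.** Say that column $j$ *meets* cluster $i$ if $w_{ij}>\tau^2$. Join two columns by an edge if they meet a common cluster. If $b_{ijk}>\tau$, then both $j$ and $k$ meet $i$. So the off-diagonal entries of $\hat E$ are supported on this graph.

By (1), a column meets at most $\tau^{-2}$ clusters, and a cluster is met by at most $n\tau^{-2}$ columns. Closed neighborhoods thus have size at most $1+n\tau^{-4}\le\tau^{-5}$. Each ball $T_j$ of radius $p$ has size at most $\tau^{-5p}$.

Let $J_j$ be the set of clusters met by some column in $T_j$. Then $|J_j|\le\Lambda$, and each cluster lies in $J_j$ for at most $n\tau^{-2-5p}\le\Lambda$ indices $j$. If $J_j$ is empty, then $\hat E[T_j]=0$. Otherwise the bad event is
$$\|\hat E[T_j]\|_{(K)}>\delta/4 .$$
It depends only on the blocks in $J_j$.

To bound its probability, let $E'$ be the distortion of the subsystem $(V_i)_{i\in J_j}$, which has at most $\Lambda$ clusters. By (8) and the assumption on $m$, Proposition 3.1 applies to this subsystem with accuracy $\delta/8$ and $\eta=\Lambda^{-3}$. So $\|E'\|_{(K)}\le\delta/8$ except with probability $\Lambda^{-3}$.

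For $k,k'\in T_j$, the entry $(E'-\hat E)_{kk'}$ is the sum of $Y_{ikk'}$ over those $i\in J_j$ with $b_{ikk'}\le\tau$. For these terms, $\sum_ib_{ikk'}^2\le\tau$. By (9), the entry exceeds $\varepsilon\ge\tau^{1/4}$ in modulus with probability at most $2\exp(-c\tau^{-1/2})$.

Since $K\varepsilon\le\delta/8$, the bad event has probability at most
$$\Lambda^{-3}+2\Lambda^2\exp(-c2^{\ell_0/2})\le2\Lambda^{-3}.$$
The last inequality uses (8) and holds for large $C_0$. If none of these events occurs, Lemma B.1 gives
$$\|\hat E\|_{(K)}\le\delta/2.\tag{11}$$

**Frobenius norms.** For each $i$, the bad event is $\|A_iV_i\|_F^2>2\|V_i\|_F^2$. It depends on one block. By (6) and (8), its probability is at most $\Lambda^{-3}$.

**Avoiding all bad events.** Take $q=1/\Lambda\le\varepsilon^4$. For large $C_0$ we have $2q\le c\varepsilon^2$. So, for events of the first kind, the factor $e^{2q|I|}$ is absorbed by $e^{-c\varepsilon^2|I|}$. For the other two kinds this factor is at most $e^2$. The left side of (7) is therefore at most
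$$\sum_{\ell\ge\ell_0}2(4^{\ell+1}n)^2e^{-c2^{\ell/2}}+e^2\left(2\Lambda^{-2}+\Lambda^{-3}\right).$$
Since $n\le2^{\ell_0}$ and $\log\Lambda\lesssim\ell_0^2$, this is at most $1/\Lambda$ when $C_0$, and hence $\ell_0$, is large enough.

By Lemma B.2, some choice of blocks avoids every bad event. For that choice the Frobenius conditions hold, and (10) and (11) give $\|E\|_{(K)}\le\delta$. □
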